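# A SHORT PROOF OF THE OPTIMALITY OF STARKE'S TWO ADI PARAMETERS FOR A VERTICAL SEGMENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E$ be a vertical segment of positive length in the open right half-plane, symmetric about the real axis. In 1991 Starke gave a closed formula for the two optimal alternating direction implicit (ADI) parameters for the eigenvalue domains $E$ and $-E$. His proof combines a case distinction, an elimination, two differentiations, and a cubic equation. In this paper the problem is made linear, and the theorem follows from a three-point formula for quadratic polynomials and the triangle inequality. Starke considered real functions of the form $p(z)/p(-z)$. With the Cauchy–Schwarz inequality in place of the triangle inequality, the same argument shows that his function is, up to a constant factor, the only minimizer among all complex rational functions of degree at most 2.

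**Key words.** optimal ADI parameters, rational Zolotarev problem in the complex plane, linear Chebyshev approximation

**AMS(MOS) subject classifications.** 65F10, 30E10

## 1. Introduction.

The ADI method solves a linear system $(H+V)\mathbf u=\mathbf b$ by alternating between shifted systems for $H$ and for $V$. Suppose that these matrices commute and that the spectra of $V$ and $-H$ lie in disjoint compact sets $E$ and $F$. The best shifts for a cycle of $l$ steps, given only this information, are the zeros and poles of a solution of the *Zolotarev problem*

$$\min_{r\in\mathbf R_{ll}}\ \frac{\max_{z\in E}|r(z)|}{\min_{z\in F}|r(z)|}. \tag{1.1}$$

Here $\mathbf R_{ll}$ consists of the quotients of complex polynomials of degree at most $l$. The expression in (1.1) is taken to be $+\infty$ if $r$ has a pole on $E$ or a zero on $F$.

For real intervals, (1.1) is solved by elliptic functions (see Akhiezer [1] and Wachspress [10]). For complex sets, Gonchar [4] found the asymptotic behavior of the minimum, and Bagby [2] constructed asymptotically minimal functions. Ellner and Wachspress [3] carried the real solution over to certain complex domains. A numerical method for general sets is due to Trefethen and Wilber [9].

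Exact complex solutions are rare. Starke [8] obtained one for $l=2$ and

$$E=\{\alpha+iy:\ -\gamma\le y\le\gamma\},\qquad F=-E,\qquad \alpha>0, \tag{1.2}$$

a configuration that occurs for discretized convection-diffusion equations. He considered the functions

$$r(z)=\frac{z^2-\sigma_1z+\sigma_0}{z^2+\sigma_1z+\sigma_0} \tag{1.3}$$

with real coefficients. Since $r(-z)=1/r(z)$, the expression in (1.1) is then $(\max_E|r|)^2$, and [8, Thm. 4.3] gives the minimizing coefficients explicitly. This is the principal explicit result of [8] and the subject of the present paper. We do not treat rectangles of positive width, for which the construction in [8] depends on an inequality left unproved there.

Starke first studies the local minima of $|r|^2$, as a function of $(\sigma_1,\sigma_0)$, at the points where the maximum is expected. This shows that two of these values agree at the optimum. He uses their equality to eliminate $\sigma_1$ and differentiates $|r|^2$ along $E$ to locate its maximum. Finally he differentiates with respect to $\sigma_0$ and solves the resulting cubic equation. We know of no other proof.

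None of these steps is needed. The condition $|r(z)|\le\rho<1$ says that $(z^2+\sigma_0)/(\sigma_1z)$ lies in a disk, and this expression is *linear* in $1/\sigma_1$ and $\sigma_0/\sigma_1$. One linear relation between its values at $\alpha$ and $\alpha\pm i\gamma$ therefore decides the problem.

The optimal function and these three points are Starke's, and the tools are classical. The passage to a disk is the change of variable behind the equivalence of Zolotarev's third and fourth problems, due to Akhiezer [1] for intervals and to Istace and Thiran [5] for complex sets (we rely on the account in [9, Thm. 2.1]). Proving optimality by a linear relation among extremal points is standard in Chebyshev approximation; see Rivlin and Shapiro [6]. The weighted sum of squares in §3 follows the idea of Ruttan's sufficient condition [7] (see also Zhang [11]). Our contribution is the explicit relation and weights for (1.2) and the short proofs they give. No result from these papers is used.

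Section 2 contains the complete proof of Starke's theorem, including uniqueness. In §3 we remove the restriction to the form (1.3), which is assumed in [8]. Two examples are given in §4.

## 2. The optimal parameters for $l=2$.

We assume $\gamma>0$ throughout. (For $\gamma=0$ the formulas below give $r^*(z)=(z-\alpha)^2/(z+\alpha)^2$, which vanishes on $E$ and is trivially optimal.) Put

$$R=|\alpha+i\gamma|,\qquad S=|2\alpha+i\gamma|,\qquad \rho=\frac{S+R-3\alpha}{S+R+3\alpha}.$$

Then $0<\rho<1$, $\ 3\alpha^2=S^2-R^2$, and $3\gamma^2=4R^2-S^2$. The disk $|(w-1)/(w+1)|\le\rho$ has center and radius

$$m=\frac{1+\rho^2}{1-\rho^2}=\frac{2S-R}{3\alpha},\qquad h=\frac{2\rho}{1-\rho^2}=\frac{2R-S}{3\alpha}. \tag{2.1}$$

To obtain the right-hand expressions, write the two fractions as $((S+R)^2\pm9\alpha^2)/(6\alpha(S+R))$ and use $9\alpha^2=3(S-R)(S+R)$. Multiplying (2.1) by $\alpha(2R+S)$ gives $\alpha m(2R+S)=2\alpha^2+RS$ and $\alpha h(2R+S)=\gamma^2$. Hence

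$$h\,(2\alpha^2+RS)=m\gamma^2. \tag{2.2}$$

With a complex polynomial $p(z)=\sigma_2z^2-\sigma_1z+\sigma_0$ we associate

$$f(z)=\sigma_2z^2-m\sigma_1z+\sigma_0 .$$

The proof rests on two identities. The first is

$$|p(z)|^2-\rho^2|p(-z)|^2=(1-\rho^2)\left(|f(z)|^2-h^2|\sigma_1z|^2\right). \tag{2.3}$$

Indeed, put $u=\sigma_2z^2+\sigma_0$ and $v=\sigma_1z$. Since $m^2-h^2=1$, both sides equal $(1-\rho^2)(|u|^2+|v|^2)-2(1+\rho^2)\operatorname{Re}u\bar v$. The second is the three-point formula

$$2m\gamma^2\sigma_1=4\alpha f(\alpha)-(2\alpha-i\gamma)f(\alpha+i\gamma)-(2\alpha+i\gamma)f(\alpha-i\gamma). \tag{2.4}$$

It holds because the right-hand side takes the values $0,\,-2\gamma^2,\,0$ when $f$ is replaced by $1,\,z,\,z^2$.

**THEOREM 2.1** (Starke). *Let $E$ be given by* (1.2) *with $\gamma>0$, and let $r^*$ be the function* (1.3) *with*

$$\sigma_1^*=S=\sqrt{4\alpha^2+\gamma^2},\qquad \sigma_0^*=\tfrac13R(R+S)=\tfrac13\sqrt{\alpha^2+\gamma^2}\left(\sqrt{\alpha^2+\gamma^2}+\sqrt{4\alpha^2+\gamma^2}\right).$$

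*Then*

$$\max_{z\in E}|r^*(z)|=|r^*(\alpha\pm i\gamma)|=r^*(\alpha)=\rho. \tag{2.5}$$

*Every other function of the form* (1.3), *with real or complex coefficients, exceeds $\rho$ in modulus at one of the points $\alpha$, $\alpha\pm i\gamma$.*

*Proof.* Let $p^*(z)=z^2-Sz+\sigma_0^*$, and let $f^*$ be the associated polynomial. The coefficients of $p^*(-z)$ are positive, so $r^*$ has no pole on $E$. From $\alpha^2+\sigma_0^*=S(S+R)/3$ we get $r^*(\alpha)=\rho$ and, by (2.1), $\alpha^2+\sigma_0^*-\alpha mS=\alpha hS$. Also $2\alpha-mS=-hR$. Thus, for $z=\alpha+iy$,

$$f^*(z)=\alpha hS-y^2-ihRy,$$

and

$$|f^*(z)|^2-h^2S^2|z|^2=y^2\bigl(y^2-\alpha h(2S+3\alpha h)\bigr)=y^2(y^2-\gamma^2).$$

This is nonpositive on $E$ and zero at $\alpha$ and $\alpha\pm i\gamma$. By (2.3), this proves (2.5).

Now let $r(z)=p(z)/p(-z)$ be any function (1.3) with $|r|\le\rho$ at the three points. Then $\sigma_1\ne0$, since otherwise $r\equiv1$, and (2.3) gives $|f(z)/\sigma_1|\le h|z|$ at these points. Divide (2.4) by $\sigma_1$. The three terms on the right have moduli at most

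$$4\alpha^2h,\qquad hRS,\qquad hRS .$$

By (2.2), these bounds add up to exactly the left-hand side $2m\gamma^2$. So each term, taken with its sign, equals its bound. This prescribes three values of the quadratic polynomial

$$\frac{f(z)}{\sigma_1}=\frac{1}{\sigma_1}z^2-mz+\frac{\sigma_0}{\sigma_1},$$

and therefore determines $\sigma_1$ and $\sigma_0$. Hence there is at most one such $r$, and $r^*$ is one. $\square$

## 3. Optimality among all rational functions of degree 2.

The symmetry $F=-E$ suggests the form (1.3), but does not by itself exclude a better unsymmetric function. To exclude it we use the same two identities. For polynomials $g$ of degree at most 2, write $\tilde g(z)=g(-z)$ and

$$\|g\|^2=4R\,|g(\alpha)|^2+S\,|g(\alpha+i\gamma)|^2+S\,|g(\alpha-i\gamma)|^2 .$$

**LEMMA 3.1.** *Every complex polynomial $p$ of degree at most 2 satisfies $\|p\|\ge\rho\|\tilde p\|$. Equality holds exactly for the constant multiples of $p^*$.*

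*Proof.* Put $K=2\alpha^2+RS$, so that $\|z\|^2=2RK$. By (2.2), the left-hand side of (2.4) is $2hK\sigma_1$. The Cauchy–Schwarz inequality gives

$$4h^2K^2|\sigma_1|^2\le\left(\frac{16\alpha^2}{4R}+\frac{S^2}{S}+\frac{S^2}{S}\right)\|f\|^2=\frac{2K}{R}\,\|f\|^2,$$

that is, $\|f\|^2\ge h^2\|\sigma_1z\|^2$. Summing (2.3) over the three points with the weights $4R,S,S$ yields

$$\|p\|^2-\rho^2\|\tilde p\|^2=(1-\rho^2)\left(\|f\|^2-h^2\|\sigma_1z\|^2\right)\ge0 .$$

Equality in the Cauchy–Schwarz inequality means that the vector of the three values of $f$ is a multiple of one fixed nonzero vector. The map from $p$ to these values is a linear bijection. Hence the polynomials giving equality form a one-dimensional space, and by (2.5) it contains $p^*$. $\square$

**THEOREM 3.2.** *Let $E$ and $F$ be given by* (1.2) *with $\gamma>0$, and let $l=2$. Then the minimum in* (1.1) *is $\rho^2$. It is attained exactly by the functions $c\,r^*$ with $c\in\mathbb C\setminus\{0\}$.*

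*Proof.* By (2.5) and $r^*(-z)=1/r^*(z)$, each $c\,r^*$ gives the value $\rho^2$.

Let $r=p/q\in\mathbf R_{22}$, in lowest terms, give a value at most $\rho^2$. Multiply $r$ by a constant so that $\max_E|r|=\rho$. Then $|r|\ge1/\rho$ on $F$, so $|p|\le\rho|q|$ and $|\tilde q|\le\rho|\tilde p|$ on $E$. Together with Lemma 3.1, applied to $\tilde q$ and to $p$, these inequalities give

$$\|p\|\le\rho\|q\|\le\|\tilde q\|\le\rho\|\tilde p\|\le\|p\| .$$

Equality holds throughout. By Lemma 3.1, both $p$ and $\tilde q$ are multiples of $p^*$, and so $r$ is a multiple of $r^*$. $\square$

## 4. Examples.

The identities of §2 can be checked in rational arithmetic for $\alpha=4$ and $\gamma^2=105$. Here $R=11$, $S=13$, $\rho=1/3$, $m=5/4$, $h=3/4$, and $p^*(z)=z^2-13z+88$. For $z=4+iy$ we find

$$9\,|p^*(z)|^2-|p^*(-z)|^2=8y^2(y^2-105),$$

and both sides of (2.2) equal $525/4$.

The convection-diffusion problem in [8, Table 5.1] leads to segments (1.2) with $\alpha=2$ and $\gamma=3.2320,\ 5.3321,\ 7.3056,\ 9.2512$. The corresponding factors per halfstep are $\sqrt\rho\approx0.4438,\ 0.5886,\ 0.6724,\ 0.7282$, in agreement with that table. By Theorem 3.2, no choice of four independent complex shifts for a cycle of two ADI steps improves the bound (1.1) on these segments.
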